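# Signed B-Learner: Minimax Bounds on Structured Causal Effects Under Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learners exploit the fact that the conditional average treatment effect (CATE) is often simpler than the functions needed to identify it. The B-Learner of Oprescu et al. (2023) carries this idea to sharp CATE bounds under hidden confounding. Its rates require the *bound* to be simple, but a simple CATE need not have simple bounds. We ask how fast an estimated bound can become sharp if it must be valid at each point whenever the *CATE* lies in a class $\mathcal F$. We determine the minimax rate over covariate distributions, up to constants, for every bounded, convex, symmetric class. The rate is governed by a one-sided star number. It is attained by a smoother that puts positive weights on upper pseudo-outcomes and negative weights on lower ones. Under any fixed amount of hidden confounding, a linear model keeps the root-$n$ rate if and only if its feature vectors lie on finitely many lines. With $m$ parameters, the worst-case rate is $n^{-2/(m+2)}$. Smoothness beyond two derivatives no longer improves the exponent, and a metric entropy bound guarantees only a logarithmic rate.

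## 1. Introduction

Individual treatment decisions are often based on observational data together with a belief that the treatment effect varies simply across individuals. A clinician may expect a drug's benefit to be roughly quadratic in age while knowing little about prescribing habits or prognosis. Without hidden confounding, meta-learners turn such a belief into fast rates (Kennedy, 2023).

With hidden confounding, the data only place the CATE $\tau$ between two bounds $\tau^-$ and $\tau^+$. The B-Learner estimates $\tau^+$ by regressing a pseudo-outcome on a class $\mathcal F$, and it attains the usual regression rate when $\tau^+\in\mathcal F$. However, $\tau^+$ depends on the propensity score, the outcome dispersion and the actual confounding bias. A model for $\tau$ restricts none of these.

This distinction affects validity. Let $X$ be uniform on $\{-1,0,1\}$, let $\mathcal F$ be affine, and let $\tau\equiv0$. Suppose $\tau^+$ takes the values $(c,0,0)$ for a small $c>0$. Its least-squares fit at $x=1$ is $-c/6$. The fitted upper bound then declares a harmless treatment harmful, despite infinite data, oracle nuisances and a correct CATE model.

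We therefore ask: **if a bound must be valid whenever $\tau\in\mathcal F$, how fast can it converge in the favorable case $\tau^+\in\mathcal F$?**

We answer this for general $\mathcal F$ and give a procedure, the Signed B-Learner, that attains the optimal rate. Some consequences are listed below.

| Model for the CATE | No confounding | Fixed hidden confounding |
|---|---|---|
| Finitely many strata, one slope in each | $n^{-1/2}$ | $n^{-1/2}$ |
| $m$ parameters, worst case | $n^{-1/2}$ | $n^{-2/(m+2)}$ |
| Quadratic in $d$ covariates | $n^{-1/2}$ | $n^{-2/(4+d)}$ |
| Hölder, $\beta\le2$ | $n^{-\beta/(2\beta+d)}$ | $n^{-\beta/(2\beta+d)}$ |
| Hölder, $\beta>2$ | $n^{-\beta/(2\beta+d)}$ | $n^{-2/(4+d)}$ |

We also find how the parametric and Hölder rates pass from one column to the other as confounding vanishes.

**Related work.** We use the sensitivity model of Tan (2006), which Kallus et al. (2019) applied to the CATE. The sharp bounds and their pseudo-outcomes come from Dorn and Guo (2023), Dorn et al. (2021) and Oprescu et al. (2023). Minimax CATE rates under unconfoundedness are studied by Kennedy et al. (2024), Hou and Li (2026) and Liu and Neykov (2026).

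Our weights adapt the theory of optimal linear confidence bounds (Sacks and Ylvisaker, 1978; Donoho, 1994; Armstrong and Kolesár, 2018). Requiring coverage on a large model and measuring precision on a smaller one follows Cai and Low (2004).

The restriction $\tau^-\le\tau\le\tau^+$ defines an interval regression (Manski and Tamer, 2002). In parametric moment inequality models, Armstrong (2015) obtains the exponent $2/(4+d)$ from a quadratic tangency, a mechanism that also drives some of our lower bounds. Our exponential lower bound uses an idea from misspecified linear bandits and reinforcement learning (Du et al., 2020; Lattimore et al., 2020).

Our complexity measure is a one-sided version of the star number (Hanneke and Yang, 2015; Foster et al., 2021). Hanneke (2016) relates the classical star number to disagreement probabilities. To our knowledge, the general characterization, the root-$n$ dichotomy, and the distribution-free rates with their dependence on confounding strength are new.

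## 2. Background and setup

We observe $n$ independent copies of $Z=(X,A,Y)\sim P$, where $X\in\mathcal X\subseteq\mathbb R^d$, $A\in\{0,1\}$ and $Y=Y(A)\in[0,1]$. A full-data law $Q$ consists of an unrestricted covariate law, called the *design*, and a conditional law of $(U,A,Y(0),Y(1))$ at every $x$. The confounder $U$ is unobserved. The CATE is $\tau(x)=\mathbb E_Q[Y(1)-Y(0)\mid X=x]$.

**Assumption 1 (Sensitivity model).** We have $A\perp (Y(0),Y(1))\mid X,U$. The observed and full propensity scores satisfy $e(x)\in[\epsilon,1-\epsilon]$, for some $\epsilon\in(0,1/2]$, and
$$\Lambda^{-1}\le \frac{e(x,u)}{1-e(x,u)}\Big/\frac{e(x)}{1-e(x)}\le\Lambda .$$

**Assumption 2 (CATE model).** The class $\mathcal F$ of measurable functions $\mathcal X\to[-1,1]$ is nonempty, convex and symmetric about zero.

**Notation.** Put $\pi_1=e$ and $\pi_0=1-e$, and write $\{b\}_+=\max(b,0)$ and $\{b\}_-=\min(b,0)$. Let $q_+(x,a)$ and $q_-(x,a)$ be the conditional outcome quantiles at levels $\Lambda/(1+\Lambda)$ and $1/(1+\Lambda)$. Define
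$$w=1-\Lambda^{-1},\qquad D(t)=\operatorname{dist}(t,[-w,0]).$$

Constants in $\lesssim$ and $\asymp$ may depend on $\epsilon$, the confidence level, an upper bound on $\Lambda$, and the parameters of the class. They depend on $w$ only when $\Lambda$ is said to be fixed. We assume that suprema and minimizers are measurable. We discuss upper bounds only, since replacing $Y$ by $1-Y$ gives lower bounds.

### 2.1. Properties of bound estimates

Let $\tau^\pm$ be the sharp bounds under Assumption 1 alone. To isolate the second stage, we give a learner the sample, the propensity score, and putative $[0,1]$-valued quantile functions $\bar q_\pm$. Estimated nuisances are treated in Theorem 1. Fix $\delta\in(0,1/8]$.

**Definition 1.** A learner $\widehat\tau^+$ is *$\mathcal F$-valid* if
$$\Pr\nolimits_Q\{\widehat\tau^+(x)\ge\tau(x)\}\ge1-\delta$$
for every $x$, every $\bar q$, and every $Q$ that satisfies Assumption 1 and has $\tau\in\mathcal F$. The *minimax sharpness error* is
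$$\mathcal R_n=\inf_{\widehat\tau^+\ \mathcal F\text{-valid}}\ \ \sup_{P:\ \tau^+\in\mathcal F}\ \mathbb E\,\big|\widehat\tau^+(X)-\tau^+(X)\big|,$$
where $X$ is a fresh draw and the error is evaluated at $\bar q=q$.

When $\tau^+\in\mathcal F$, the function $\tau^+$ is itself a possible CATE in the model, so it remains the sharp bound. When $\Lambda=1$, Definition 1 describes ordinary pointwise confidence bounds for the CATE. Lower bounds on $\mathcal R_n$ also apply to learners that use only the sample.

**Remark 1.** Sharpness has to be evaluated on a submodel. If $\mathcal F$ consists of constants, the sharp bound is $\inf\tau^+$, which can be decided by a set of arbitrarily small probability. We use the submodel on which the B-Learner has its rates.

### 2.2. Sharp bounds and pseudo-outcomes

Define
$$R_\pm(Z,\bar q)=\Lambda^{-1}Y+w\big[\bar q_\pm(X,A)+(1+\Lambda)\{Y-\bar q_\pm(X,A)\}_\pm\big]$$
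and $\rho_\pm(x,a,\bar q)=\mathbb E[R_\pm(Z,\bar q)\mid x,a]$. The true quantiles minimize $\rho_+$ and maximize $\rho_-$. The optimal values are
$$\rho_\pm(x,a)=\Lambda^{-1}\mu(x,a)+w\,\mathrm{CVaR}_\pm(x,a).$$
Here $\mu$ is the outcome regression, and $\mathrm{CVaR}_\pm$ are the means of the upper and lower tails of mass $1/(1+\Lambda)$.

**Result 1 (Dorn and Guo, 2023; Dorn et al., 2021).** Let $Y^\pm(x,a)=\pi_a\mu(x,a)+(1-\pi_a)\rho_\pm(x,a)$. Then $\tau^\pm(x)=Y^\pm(x,1)-Y^\mp(x,0)$. Each of these two functions is the CATE of a law that satisfies Assumption 1 and generates $P$.

It follows that $0\le\tau^+-\tau^-\le w$. Moreover, every measurable function between $\tau^-$ and $\tau^+$ is a possible CATE. To obtain it, mix the two extremal laws with weights depending on $x$, and append the mixture label to $U$.

The B-Learner's pseudo-outcomes are $\phi^\pm=\phi_1^\pm-\phi_0^\mp$, where
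$$\phi_a^\pm=\mathbf 1_{A=a}Y+\mathbf 1_{A\ne a}\,\widehat\rho_\pm(X,a)+\mathbf 1_{A=a}\frac{1-\widehat\pi_a}{\widehat\pi_a}\big(R_\pm(Z,\widehat q)-\widehat\rho_\pm(X,a)\big).$$
As in Oprescu et al. (2023), taking conditional expectations gives
$$\mathbb E[\phi_a^\pm\mid x]-Y^\pm(x,a)=\frac{\widehat\pi_a-\pi_a}{\widehat\pi_a}\big(\widehat\rho_\pm-\rho_\pm(\cdot,\widehat q)\big)+(1-\pi_a)\big(\rho_\pm(\cdot,\widehat q)-\rho_\pm\big).\tag{1}$$

We clip $\widehat e$ to $[\epsilon,1-\epsilon]$, $\widehat q$ to $[0,1]$, $\widehat\rho_+$ to $[0,\Lambda]$, and $\widehat\rho_-$ to $[1-\Lambda,1]$. Then $|\phi^\pm|\le M:=2\Lambda/\epsilon$.

## 3. Signed B-Learner: Pseudo-Outcome Smoothing Under a CATE Model

Linear models and higher-order kernels use negative weights. A negative weight reverses an inequality, so to preserve validity we apply it to the *lower* pseudo-outcome. This costs at most $w$ per unit of negative weight. We choose the weights to balance that cost against bias and variance.

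**Definition 2 (Signed weights).** For $k\in\mathbb R^n$, let $k_i^\pm=\max(\pm k_i,0)$ and
$$B_x(k)=\sup_{g\in\mathcal F}\Big\{g(x)-\sum_ik_ig(X_i)\Big\},\qquad J_x(k)=B_x(k)+w\|k^-\|_1+\|k\|_2 .$$
The signed weights at $x$ are a minimizer of the convex function $J_x$.

**Algorithm 1 (The Signed B-Learner).**

1. Fit the nuisances on an independent sample, and compute $\phi_i^+$ and $\phi_i^-$ for $i\le n$.
2. Compute the signed weights $k$ at $x$.
3. With $z=M\sqrt{2\log(1/\delta)}$, output
$$\widehat\tau^+(x)=\sum_i\big(k_i^+\phi_i^+-k_i^-\phi_i^-\big)+B_x(k)+z\|k\|_2 .$$

Lemma 1 shows that the minimum of $J_x$ exists and equals
$$\Omega(x)=\sup\Big\{g(x):g\in\mathcal F,\ \sum_iD(g(X_i))^2\le1\Big\}.\tag{2}$$
One can read $g$ as the difference between a candidate CATE and the upper bound. The data cannot object to $g$ where it lies in $[-w,0]$, because confounding could explain the difference there.

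## 4. Theoretical properties of the Signed B-Learner

Assumptions 1 and 2 hold throughout. Proofs are in Appendix A.

### 4.1. Validity and nuisance error

We condition on the nuisance estimates and define
$$E_1=\epsilon^{-1}\sup_x|\widehat e-e|\sum_a\max_\pm|\widehat\rho_\pm(x,a)-\rho_\pm(x,a,\widehat q)|,$$
$$E_2=\sup_{x,a,\pm}|\rho_\pm(x,a,\widehat q)-\rho_\pm(x,a)|.$$
If the outcome densities are bounded, then $E_2=O(\|\widehat q-q\|_\infty^2)$.

**Theorem 1 (Pointwise Validity and Error).** The following hold for every $x$, conditionally on $X_1,\dots,X_n$.

(a) If $\tau\in\mathcal F$, then $\widehat\tau^+(x)\ge\tau(x)-\|k\|_1E_1$ with probability at least $1-\delta$.

(b) If $\tau^+\in\mathcal F$, then $\mathbb E|\widehat\tau^+(x)-\tau^+(x)|\le(z+M)\Omega(x)+\|k\|_1(E_1+E_2)$.

(c) If $1\in\mathcal F$ and $w>0$, then $\|k\|_1\le1+2\Omega(x)/w$.

**Double validity.** Coverage holds in finite samples if either $\widehat e=e$ or $\widehat\rho=\rho(\cdot,\widehat q)$. It requires neither correct quantiles nor any structure on $\tau^\pm$.

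### 4.2. The minimax rate

**Definition 3 (Confounded star number).** For $\Delta>0$, a *$\Delta$-star* of size $N$ consists of points $x_1,\dots,x_N$ and functions $g_1,\dots,g_N\in\mathcal F$ such that, for every $i$,
$$g_i(x_i)\ge\Delta,\qquad\sum_{j\ne i}D(g_i(x_j))^2\le\Delta^2/4 .$$
Let $s(\Delta)$ be the supremum of the sizes of $\Delta$-stars. With $\sup\emptyset=0$, set
$$\Delta_n=\sup\{\Delta>0:s(\Delta)\ge n\Delta^2\}.$$

Each point of a star can hide an effect that observations at the other points barely detect. Each point therefore needs about $\Delta^{-2}$ observations of its own. The next theorem shows that this is the only obstruction.

**Theorem 2 (Minimax Sharpness).** For every $\mathcal F$, $n$ and $\Lambda\ge1$,
$$\frac{\Delta_n}{64}\le\mathcal R_n\le8(z+M)\Delta_n .$$
Algorithm 1 attains the upper bound, and $\mathbb E\,\Omega(X)\le8\Delta_n$ under every design.

**Quasi-oracle rates.** Fix $\Lambda>1$ and suppose $1,\tau^+\in\mathcal F$. With estimated nuisances, Theorems 1 and 2 give mean error $O(\Delta_n+E_1+E_2)$. The first stage thus enters through the same second-order terms as in the B-Learner, here in the supremum norm.

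### 4.3. Parametric models

Let $m\ge2$ and let $\psi:\mathcal X\to\mathbb R^{m-1}$ be a bounded feature map. Define
$$\mathcal F_\psi=\{f=\theta_0+\theta^\top\psi:\ \|f\|_\infty\le1\}.$$

**Theorem 3 (Rates for Linear Models).** Let $\mathcal F=\mathcal F_\psi$.

(a) If $\Lambda=1$, then $\Delta_n\le\sqrt{5m/n}$.

(b) For fixed $\Lambda>1$, we have $\mathcal R_n=O(n^{-1/2})$ if and only if $\psi(\mathcal X)$ is contained in finitely many lines.

(c) Uniformly over $\psi$ and $w$,
$$\mathcal R_n\lesssim n^{-1/2}+w^{\frac{m-2}{m+2}}\,n^{-\frac2{m+2}} .$$
For $m\ge3$, the matching lower bound holds for $\psi(x)=(x,|x|^2)$ under the uniform design on $[0,1]^{m-2}$.

**Which models keep the root-$n$ rate.** By (b), they are the submodels of a model with finitely many strata, each having an intercept and one slope. Adding a quadratic term in a single uniform covariate already changes the rate to $n^{-2/5}$.

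### 4.4. Nonparametric models

Let $\ell=\lceil\beta\rceil-1$. The Hölder ball $\mathcal H^\beta$ on $[0,1]^d$ consists of the functions whose partial derivatives of order at most $\ell$ are bounded by 1, and whose derivatives of order $\ell$ are $(\beta-\ell)$-Hölder with constant 1.

**Theorem 4 (Rates for Smooth Effects).** For $\mathcal F=\mathcal H^\beta$, uniformly over $w$,
$$\mathcal R_n\asymp\begin{cases}n^{-\frac\beta{2\beta+d}},&\beta\le2,\\[4pt] n^{-\frac\beta{2\beta+d}}+w^{\frac{d(\beta-2)}{\beta(4+d)}}\,n^{-\frac2{4+d}},&\beta>2.\end{cases}$$
The upper bound holds under every design. The lower bound holds under the uniform design.

For $\beta>2$, the unconfounded rate therefore survives exactly when $w\lesssim n^{-\beta/(2\beta+d)}$. This is the regime in which the identified interval is no wider than the sampling error.

**Corollary 1 (Return of the Curse of Dimensionality).** Fix $\Lambda>1$ and let $\psi(x)=(x,|x|^2)$ on $[0,1]^d$. If $c\mathcal F_\psi\subseteq\mathcal F\subseteq L\mathcal H^2$ for some $c,L>0$, then $\mathcal R_n\asymp n^{-2/(4+d)}$.

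This covers bounded polynomials of any fixed degree at least two. It also covers the additive functions in $\mathcal H^\beta$ for $\beta\ge2$.

**Remark 2.** Rough nuisances are not the cause of the slowdown. The lower bound in Corollary 1 holds at a single law whose nuisances are constant in $x$. It persists when validity is required only for laws whose nuisances have bounded second derivatives.

Finally, Oprescu et al. (2023) obtain the $L_2$ rate $n^{-1/(2+r)}$ when $\tau^+$ lies in a class with entropy of order $t^{-r}$ at scale $t$. Placing the same condition on the CATE gives much less.

**Theorem 5 (Rates Under an Entropy Bound).** Fix $\Lambda>1$ and $0<r<2$. If the supremum-norm covering numbers satisfy $\log N(\mathcal F,t)\lesssim t^{-r}$, then
$$\mathcal R_n\lesssim(\log n)^{-1/r}\qquad\text{as }n\to\infty .$$
There is such a class on $[0,1]$ for which this rate is exact under the uniform design, although $\mathcal R_n\lesssim n^{-(2-r)/4}$ when $\Lambda=1$.

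## 5. Conclusion

We characterized how fast pointwise-valid CATE bounds become sharp when structure is assumed of the treatment effect. A one-sided star number determines the rate, and a signed version of the B-Learner attains it. Stratified models and smoothness up to order two keep their unconfounded rates. Polynomial models and higher smoothness do not.

Our results concern rates, and we have not optimized constants or run experiments. The dichotomy in Theorem 3(b) is a worst case over designs, and a particular design may be easier. The error bound in Theorem 1 adapts to the observed design through $\Omega(x)$.

## Appendix A. Proofs

We have $0\in\mathcal F$, and $D(\lambda t)\le\lambda D(t)$ for $\lambda\in[0,1]$. Rescaling the functions of a star therefore shows that $s$ is nonincreasing. It also lets us assume $g_i(x_i)=\Delta$. Under this normalization, for $j\ne i$,
$$-w-\Delta/2\le g_i(x_j)\le\Delta/2,\qquad g_i(x_i)-g_i(x_j)\ge\Delta/2.\tag{3}$$
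Nonempty stars exist only for $\Delta\le1$.

### A.1. Proof of Theorem 1

**Lemma 1.** $\min_kJ_x(k)=\Omega(x)$.

*Proof.* Write $\mathbf g=(g(X_1),\dots,g(X_n))$. The set $\mathcal C=\{v:\sum_iD(v_i)^2\le1\}$ is the sum of $[-w,0]^n$ and the Euclidean unit ball. Its support function is $w\|k^-\|_1+\|k\|_2$. Any $g$ that is feasible in (2) therefore satisfies $g(x)\le B_x(k)+k^\top\mathbf g\le J_x(k)$.

Conversely, the convex sets $\{(\mathbf g,g(x)):g\in\mathcal F\}$ and $\mathcal C\times(\Omega(x),\infty)$ are disjoint. Hence some $(k,a)\ne0$ satisfies
$$a\,g(x)-k^\top\mathbf g\le at-k^\top v\qquad\text{for all }g\in\mathcal F,\ v\in\mathcal C,\ t>\Omega(x).$$
Letting $t\to\infty$ gives $a\ge0$. If $a=0$, taking $g=0$ gives $k^\top v\le0$ on the unit ball, which forces $k=0$. So we may take $a=1$, and then $J_x(k)\le\Omega(x)$. ∎

By (1) and the extremal property of the true quantiles,
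$$-E_1\le\pm\big(\mathbb E[\phi^\pm\mid X]-\tau^\pm(X)\big)\le E_1+E_2.\tag{4}$$
Let $S=\sum_i(k_i^+\phi_i^+-k_i^-\phi_i^-)$. Given the covariates, its terms are independent and bounded in absolute value by $M|k_i|$.

(a) Since $\tau^-\le\tau\le\tau^+$ and $\tau\in\mathcal F$, inequality (4) gives
$$\mathbb ES\ge\sum_ik_i\tau(X_i)-\|k\|_1E_1\ge\tau(x)-B_x(k)-\|k\|_1E_1 .$$
By Hoeffding's inequality, $S\ge\mathbb ES-z\|k\|_2$ with probability at least $1-\delta$.

(b) By (4), $\mathbb ES$ is within $\|k\|_1(E_1+E_2)$ of
$$\sum_ik_i\tau^+(X_i)+\sum_ik_i^-(\tau^+-\tau^-)(X_i).$$
The first sum is within $B_x(k)$ of $\tau^+(x)$, by symmetry of $\mathcal F$. The second lies in $[0,w\|k^-\|_1]$. Also $\mathbb E|S-\mathbb ES|\le M\|k\|_2$. Apart from the nuisance term, the mean error is therefore at most
$$2B_x(k)+w\|k^-\|_1+(z+M)\|k\|_2\le(z+M)J_x(k).$$
Now apply Lemma 1.

(c) Taking $g=-1$ gives $\sum_ik_i\le1+B_x(k)$. Hence $\|k\|_1\le1+B_x(k)+2\|k^-\|_1\le1+2J_x(k)/w$. ∎

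### A.2. Proof of Theorem 2

**Upper bound.** Run Algorithm 1 with $\widehat e=e$, $\widehat q=\bar q$ and $\widehat\rho=1/2$. Then $E_1=0$, so the learner is $\mathcal F$-valid. Also $E_2=0$ when $\bar q=q$. By Theorem 1(b), it remains to bound $\mathbb E\,\Omega(X)$.

Fix $\Delta\in(0,1]$ and draw $X_0,\dots,X_n$ independently from the design. Let $I$ be the set of indices $i$ for which some $g_i\in\mathcal F$ satisfies
$$g_i(X_i)>\Delta,\qquad\sum_{j\ne i}D(g_i(X_j))^2\le1 .$$
By exchangeability, $\Pr\{\Omega(X_0)>\Delta\}=\mathbb E|I|/(n+1)$.

Given the points, keep each index of $I$ independently with probability $\Delta^2/8$. Call $i$ *good* if it is kept and the sum of $D(g_i(X_j))^2$ over the other kept indices is at most $\Delta^2/4$. By independence and Markov's inequality, each $i\in I$ is good with probability at least $\Delta^2/16$. The good indices always form a $\Delta$-star. Thus $|I|\le16s(\Delta)/\Delta^2$.

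Suppose $\Delta>\Delta_n$. For every $\Delta'\in(\Delta_n,\Delta]$ we have $s(\Delta)\le s(\Delta')<n\Delta'^2$. Hence $s(\Delta)\le n\Delta_n^2$, and
$$\mathbb E\,\Omega(X)\le\int_0^\infty\min\{1,16\Delta_n^2/\Delta^2\}\,d\Delta=8\Delta_n .$$

**Lower bound.** All our lower bounds use the following lemma.

**Lemma 2.** For each design $\nu$, there is an observed law $P^\circ$ with design $\nu$, constant nuisances and $\tau^+\equiv0$ that has the following property. If $g\in\mathcal F$ and $n\,\mathbb E_\nu D(g(X))^2\le5/4$, then every $\mathcal F$-valid learner satisfies
$$\Pr\nolimits_{P^\circ}\{\widehat\tau^+(x)\ge g(x)/32\}\ge1/2\qquad\text{for all }x .$$

*Proof.* Let $\xi$ have density $p(t)=8\cos^2(4\pi t)$ on $[-1/8,1/8]$. For a function $b$ with $|b|\le3/8$, define $P_b$ by taking $X\sim\nu$, $A\sim\mathrm{Bernoulli}(1/2)$ and $\xi$ independent, and setting
$$Y=\tfrac12+A\,b(X)+\xi .$$
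Result 1 gives $\tau^\pm=b\pm\kappa$, where $\kappa=w\,\mathrm{CVaR}_+(\xi)$. We have
$$\tfrac1{32}<\tfrac1{16}-\tfrac1{4\pi^2}=\mathbb E|\xi|\le\mathrm{CVaR}_+(\xi)\le\tfrac18 ,$$
so $w/32\le\kappa\le1/8$. Set $P^\circ=P_{-\kappa}$.

Let $h$ be $g$ minus its projection onto $[-w,0]$. Then
$$|h|\le1,\qquad h-w\le g\le h,\qquad n\,\mathbb E_\nu h^2\le5/4.\tag{5}$$
The rest of the proof uses only (5).

Put $b=-\kappa+h/32$. Under $P_b$ the bounds are $h/32-2\kappa$ and $h/32$, and they enclose $g/32\in\mathcal F$. So $g/32$ is a possible CATE. Supply the learner with the quantiles of $P^\circ$ under both laws. Validity gives $\Pr_{P_b}\{\widehat\tau^+(x)\ge g(x)/32\}\ge7/8$.

The function $\sqrt p$ is absolutely continuous, and the square of its derivative integrates to $16\pi^2$. Hence $\int(\sqrt{p(t-a)}-\sqrt{p(t)})^2dt\le16\pi^2a^2$ for every $a$. The squared Hellinger distance between the two $n$-sample laws is therefore at most
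$$n\cdot8\pi^2\,\mathbb E_\nu h^2/32^2<0.1 .$$
Their total variation distance is below $\sqrt{0.1}<3/8$, which proves the claim. ∎

Now suppose $s(\Delta)\ge n\Delta^2$. Take a normalized $\Delta$-star of finite size $N\ge n\Delta^2$, and let $\nu$ be uniform on its points. For every $i$,
$$n\,\mathbb E_\nu D(g_i(X))^2\le\frac nN\cdot\frac54\Delta^2\le\frac54 .$$
Lemma 2 gives $\mathbb E_{P^\circ}|\widehat\tau^+(x_i)|\ge\Delta/64$. Average over $i$ and take the supremum over $\Delta$. ∎

### A.3. Proof of Theorem 3

Part (a) follows from the next lemma, which we also use for Theorem 5.

**Lemma 3.** Let $w=0$. Suppose every $g\in\mathcal F$ is within $\Delta/(4\sqrt m)$, in the supremum norm, of a fixed space of dimension at most $m$. Then $s(\Delta)\le5m$.

*Proof.* For a normalized star of size $N$, the matrix $G=(g_i(x_j)/\Delta)$ has unit diagonal and $\|G\|_F^2\le5N/4$. It is entrywise within $1/(4\sqrt m)$ of a matrix $G'$ of rank at most $m$. Therefore
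$$3N/4\le\operatorname{tr}G'\le\sqrt m\,\|G'\|_F\le\sqrt{5mN/4}+N/4 ,$$
which gives $N\le5m$. ∎

**(b)** By (3), no feature vector of a star lies in the convex hull of the others. A line thus carries at most two of them. If $L$ lines cover $\psi(\mathcal X)$, then $s(\Delta)\le2L$ and $\Delta_n\le\sqrt{2L/n}$.

Suppose instead that no finite family of lines covers $\psi(\mathcal X)$. We can then choose arbitrarily many feature vectors with no three collinear, by avoiding at each step the lines through earlier pairs. A generic linear map to the plane preserves this property for any finite set.

The theorem of Erdős and Szekeres (1935) states that every sufficiently large planar set with no three points collinear contains the vertices of a convex $N$-gon. So for every $N$ there are points $x_1,\dots,x_N$ and functions $g_i$, affine in $\psi$, with $g_i(x_i)>0>g_i(x_j)$ for $j\ne i$.

Rescale these functions so that $\|g_i\|_\infty\le w$. They then form a $\Delta$-star for all small $\Delta$. Hence $\Delta_n\ge\sqrt{N/n}$ for all large $n$. As $N$ was arbitrary, Theorem 2 gives $\sqrt n\,\mathcal R_n\to\infty$.

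**(c), upper bound.** We use the sphere construction of Dudley (1974) and Bronshtein and Ivanov (1975). Take a normalized star with $N\ge2$. Let $W$ be the space of affine functions of $\psi$, restricted to the star's points and taken modulo constants. Its dimension $p$ satisfies $1\le p\le m-1$.

The oscillation $\operatorname{osc}u=\max_ju(x_j)-\min_ju(x_j)$ is a norm on $W$. By John's theorem, $W$ has an inner product with $|u|\le\operatorname{osc}u\le\sqrt p\,|u|$. Let $v_j\in W$ represent the functional $u\mapsto u(x_j)-u(x_1)$, so that $|v_j|\le\sqrt p$. Put $u_i=g_i/|g_i|$. By (3),
$$\langle u_i,v_i-v_j\rangle\ge\eta:=\frac{\Delta}{2w+3\Delta}\qquad(j\ne i).$$

Choose $t_i>0$ so that $y_i=v_i+t_iu_i$ has norm $2\sqrt p$. Then $t_i\ge1$, and
$$|y_i-y_j|^2\ge4\langle v_i-v_j,\ t_iu_i-t_ju_j\rangle\ge8\eta .$$
The $y_i$ are thus $\sqrt{8\eta}$-separated on a sphere of dimension $p-1\le m-2$. It follows that
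$$s(\Delta)\le C_m(1+w/\Delta)^{(m-2)/2}.$$
Solving $n\Delta^2\le s(\Delta)$ separately for $\Delta\ge w$ and for $\Delta<w$ gives the two terms of the rate.

**(c), lower bound.** Let $d=m-2$. For $x\in[0,1]^d$ and $\Delta\le1$, set
$$g_x(y)=\Delta-(w+\Delta)|y-x|^2/d.\tag{6}$$
This function takes values in $[-w,\Delta]$, so it belongs to $\mathcal F_\psi$. It is positive only within distance $\varrho=\sqrt{d\Delta/(w+\Delta)}$ of $x$. Under the uniform design,
$$n\,\mathbb ED(g_x(X))^2\lesssim n\Delta^2\Big(\frac{\Delta}{w+\Delta}\Big)^{d/2}.$$
The left side is at most $5/4$ when $\Delta$ is a small constant times $\max\{n^{-1/2},\,w^{d/(d+4)}n^{-2/(d+4)}\}$. Apply Lemma 2 at each $x$ and integrate. ∎

### A.4. Proofs of Theorem 4, Corollary 1 and Remark 2

**Lemma 4.** Let $0<\gamma\le2$ and $0<\eta\le1$. Suppose points $x_1,\dots,x_N$ of the open or closed unit cube and functions $f_i\in L\mathcal H^\gamma$ satisfy $f_i(x_i)-f_i(x_j)\ge\eta$ for $j\ne i$. Then $N\le C_{d,\gamma,L}\,\eta^{-d/\gamma}$.

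*Proof.* For $\gamma\le1$, the points are $(\eta/L)^{1/\gamma}$-separated and the claim follows.

For $\gamma>1$, let $v_i=\nabla f_i(x_i)$ and $t=|x_i-x_j|>0$. Adding the Taylor bounds for $f_i$ and $f_j$ gives
$$\langle v_i-v_j,x_i-x_j\rangle\ge2\eta-Ct^\gamma\ge\eta-Kt^2,\qquad K=C'\eta^{1-2/\gamma}\ge1 .$$
The second inequality follows by treating the cases $Ct^\gamma\le\eta$ and $Ct^\gamma>\eta$ separately.

Following Minty (1962), put $y_i=x_i+v_i/(2K)$. Then
$$t\,|y_i-y_j|\ge\langle y_i-y_j,x_i-x_j\rangle\ge\frac{t^2}2+\frac\eta{2K}\ge t\sqrt{\eta/K}.$$
So the $y_i$ are $c\eta^{1/\gamma}$-separated, and they lie in a bounded subset of $\mathbb R^d$. ∎

**Upper bound for $\beta\le2$.** Lemma 4 and (3) give $s(\Delta)\lesssim\Delta^{-d/\beta}$. Theorem 2 then gives the rate.

**Upper bound for $\beta>2$.** The points of a star may lie in a degenerate configuration. To handle this we use the Yomdin–Gromov lemma (see Binyamini and Novikov, 2021):

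> A semialgebraic set $\Gamma\subseteq[-1,1]^p$ of dimension at most $d$ is covered by the images of at most $C$ twice continuously differentiable maps $(0,1)^d\to\Gamma$ whose partial derivatives of order at most two are bounded by 1. The constant $C$ depends only on $p$ and on the number and degrees of the polynomials defining $\Gamma$.

Take a normalized $\Delta$-star and let $T=w+\Delta\le2$. Partition $[0,1]^d$ into $O(T^{-d/\beta})$ cubes of side at most $T^{1/\beta}$. Consider the star points in one cube, and rescale that cube to $[0,1]^d$.

By Taylor's theorem, $g_i/T=p_i+\sigma_i$ in the new coordinates. Here $p_i$ is a polynomial of degree at most $\ell$, and the derivatives of $\sigma_i$ of order at most two are bounded by a constant. By (3), $|g_i/T|\le1$ at the star points, so $|p_i|\le C$ there.

Restrict the polynomials of degree at most $\ell$ to these points, and give the resulting space the maximum norm. An Auerbach basis yields polynomials $b_1,\dots,b_J$, with $J\le\binom{\ell+d}{d}$, such that at the star points
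$$|b_l|\le1,\qquad p_i=\sum_lc_{il}b_l,\qquad|c_{il}|\le C .$$

Apply the Yomdin–Gromov lemma to
$$\Gamma=\{(t,b_1(t),\dots,b_J(t)):\ t\in[0,1]^d,\ \max_l|b_l(t)|\le1\}.$$
The number of maps does not depend on the coefficients of the $b_l$. Every star point lifts to $\Gamma$, and at the lifted points $G_i(t,v)=\sum_lc_{il}v_l+\sigma_i(t)$ agrees with $g_i/T$.

For each map $\chi$, the functions $G_i\circ\chi$ have uniformly bounded derivatives of order at most two. Choose a preimage of each lifted point in the image of $\chi$. Lemma 4, with $\gamma=2$ and $\eta=\Delta/(2T)$, shows that there are $O((T/\Delta)^{d/2})$ such points. Summing over maps and cubes gives
$$s(\Delta)\lesssim(w+\Delta)^{-d/\beta}(1+w/\Delta)^{d/2}.$$
The cases $\Delta\ge w$ and $\Delta<w$ give the two terms of the rate.

**Lower bound.** Let $\zeta:\mathbb R^d\to[0,1]$ be smooth and supported in the unit ball, with $\zeta(0)=1$. Take $0<\Delta\le T\le\min(c_0,w+\Delta)$, and put $H=(T/c_0)^{1/\beta}$. Define
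$$g_x(y)=(\Delta-T|t|^2)\,\zeta(t),\qquad t=(y-x)/H .$$
Its Hölder norm is $O(TH^{-\beta})=O(c_0)$, so $g_x\in\mathcal H^\beta$ for a small constant $c_0$.

We have $g_x(x)=\Delta$ and $-w\le g_x\le\Delta$. The function is positive only within distance $H\sqrt{\Delta/T}$ of $x$. Under the uniform design, Lemma 2 therefore applies at every $x$ once $n\Delta^2T^{d/\beta}(\Delta/T)^{d/2}$ is below a small constant.

The choice $T=\Delta=cn^{-\beta/(2\beta+d)}$ gives the first term of the rate. For $\beta>2$, the second term dominates exactly when $w\ge n^{-\beta/(2\beta+d)}$, and it is then at most $w$. In that case take $T=c_0w$ and let $\Delta$ be a small constant times the second term. ∎

**Corollary 1.** Lemma 4 with $\gamma=2$ gives the upper bound. A fixed multiple of (6) gives the lower bound. ∎

**Remark 2.** Let $\tilde\zeta$ be a smooth $[0,1]$-valued function that equals 1 on the unit ball and vanishes outside the ball of radius 2. For the function (6), with $4\Delta\le w$, use $h(y)=\Delta\tilde\zeta((y-x)/\varrho)$ in (5).

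Clearly $g_x\le h$. On the support of $h$ we have $g_x\ge-3\Delta\ge h-w$, and elsewhere $g_x\ge-w=h-w$. The bound on $\mathbb E h^2$ has the same order as before. The second derivatives of $h$ are $O(\Delta/\varrho^2)=O(1)$, and the nuisances of $P_b$ are affine in $h$. ∎

### A.5. Proof of Theorem 5

By (3), the functions of a $\Delta$-star are $\Delta/2$-separated in the supremum norm. Hence $s(\Delta)\le\exp(C\Delta^{-r})$, which gives $\Delta_n\lesssim(\log n)^{-1/r}$.

For the example, let $\omega_j(x)\in\{-1,1\}$ encode the $j$th binary digit of $x\in[0,1]$. Choose $c>0$ with $c\sum_jj^{-1-1/r}\le1/2$, and set
$$\mathcal F=\Big\{\theta_0+\sum_{j\ge1}\theta_j\omega_j:\ |\theta_0|\le\tfrac12,\ |\theta_j|\le cj^{-1-1/r}\Big\}.$$

*Entropy.* Discard the terms with $j>J$, and round $\theta_0,\dots,\theta_J$ to a grid of mesh $J^{-1-1/r}$. The uniform error is $O(J^{-1/r})$. The logarithm of the number of resulting functions is
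$$O\Big(\log J+\sum_{j\le J}\big(1+\log(J/j)\big)\Big)=O(J).$$
This verifies the entropy bound.

*The case $\Lambda>1$.* Let $J=\lceil8\log n\rceil$ and $\Delta=cJ^{-1/r}/2$. The function
$$g_x(y)=-\Delta+\frac{2\Delta}J\sum_{j\le J}\omega_j(x)\omega_j(y)$$
belongs to $\mathcal F$. It satisfies $g_x(x)=\Delta$, and $-w\le-3\Delta\le g_x\le\Delta$ for large $n$. Under the uniform design the digits are independent, so Hoeffding's inequality gives $\Pr\{g_x(X)>0\}\le e^{-J/8}\le1/n$. Lemma 2 applies at every $x$ and yields
$$\mathcal R_n\ge\Delta/64\asymp(\log n)^{-1/r}.$$

*The case $\Lambda=1$.* Truncation after $J$ terms has error $O(J^{-1/r})$. Since $r<2$, this error is at most $\Delta/(4\sqrt{J+1})$ for some $J\asymp\Delta^{-2r/(2-r)}$. Lemma 3 gives $s(\Delta)\lesssim\Delta^{-2r/(2-r)}$, and Theorem 2 gives $\mathcal R_n\lesssim n^{-(2-r)/4}$. ∎
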